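# On the Stable Identifiability of Causal Location-Scale Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a location-scale noise model (LSNM) $Y=f(X)+g(X)N$ lies from all models of the same form in the opposite direction. Immer et al. (2023) showed for scalar variables that an exact backward model forces a differential equation. We prove a quantitative result for random vectors of any dimension. If either the noise or the cause has a generic density, in an explicit sense, then no non-constant smooth mechanism is reversible. Moreover, uniformly over compact model classes, a mechanism of strength $s$ keeps a total variation distance of order at least $s^3$ from every backward model, however irregular. For matrix-valued scales, generic noise and two further regularity conditions give the order $s^4$. Both exponents are optimal. The worst-case sample complexities of the causal direction are therefore $s^{-6-o(1)}$ and $s^{-8-o(1)}$.

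## 1 Introduction

A joint distribution reveals which of two variables is the cause only if the admissible causal models are restricted. Well-known restrictions are additive noise (Hoyer et al., 2009) and post-nonlinear mechanisms (Zhang & Hyvärinen, 2009). In both cases one shows that a distribution rarely fits the model in both directions.

Our subject is the LSNM, in which the cause shifts and rescales the noise. For scalar variables, Immer et al. (2023, Theorem 1) and Strobl & Lasko (2023) derived a partial differential equation (PDE) that holds whenever both directions fit, and argued that its solutions are exceptional. The PDE involves the unknown backward model, and it is silent about backward models that fit almost exactly. A finite sample, however, cannot separate an exact fit from a sufficiently close one.

This leaves three questions. Which conditions on the forward model alone guarantee *identifiability*, also for vectors? How large is the *distance* to the nearest backward model? How many *observations* does it take to find the direction?

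**Contributions.** Sec. 2 gives a condition on a single density, that of the noise or that of the cause, under which all non-constant mechanisms are identifiable. Sec. 3 contains the main result, a uniform lower bound on the distance to the backward class with the optimal power of the mechanism's strength. Sec. 4 derives the consequences for residual dependence and sample size. All proofs are in Appendix A.

## 2 Identifiability of LSNMs

We start with the model. Throughout, $X\in\mathbb R^d$ and $Y\in\mathbb R^{d'}$.

**Definition 1 (Location-Scale Noise Model).** An LSNM from $X$ to $Y$ is a representation
$$Y=f(X)+g(X)N,\qquad N\perp\!\!\!\perp X,$$
with Borel $f,g$ and invertible matrices $g(x)$. It is *diagonal* if each $g(x)$ is diagonal with positive entries. Without this restriction we call it *full*. Its *mechanism* is the family of affine maps $\theta(x):y\mapsto g(x)^{-1}(y-f(x))$. It is *smooth* if $f$, $g$, $\log p_X$ and $\nu=\log p_N$ are $C^\infty$ on the whole space, and $p_Y(y)=\int p(x,y)\,dx$ is finite and continuous.

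The model of Immer et al. is the diagonal case with $d=d'=1$. A *backward model* is an LSNM $X=h(Y)+k(Y)M$. Unless we say otherwise, it need not be smooth or have a density.

**Definition 2 (Generic Density).** A smooth positive density $e^\nu$ is *$m$-generic on* a non-empty open set $O$ if no non-zero real polynomial in $x$ and the derivatives $\partial^\gamma\nu(x)$, $1\le|\gamma|\le m$, vanishes identically on a ball in $O$. We omit $O$ when it is the whole space.

Set $m_N=2d+2$. Let $m_X$ be the least $m\ge 2d'+2$ with
$$(2d'+1)\left[\binom{m+d}{d}-\binom{m-2d'-2+d}{d}\right]<\binom{m+d}{d}-1.\tag{1}$$
It exists because the left side is $O(m^{d-1})$. For scalar variables, $m_N=4$ and $m_X=13$.

**Assumption 1.** Either (a) $p_N$ is $m_N$-generic, or (b) $p_X$ is $m_X$-generic.

**Theorem 1.** *Consider a smooth LSNM with non-constant mechanism. Under Assumption 1(a), it has no backward model. If it is diagonal and satisfies Assumption 1(b), it has no diagonal backward model.*

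Part (a) allows every smooth cause, and part (b) allows every smooth noise. Gaussian and Student noise are not generic and are covered by (b). Some assumption is necessary, since bivariate Gaussian and Student distributions are LSNMs in both directions. The next result shows that ours is mild and can be checked.

**Proposition 1.** *(i) A finite Gaussian mixture with positive weights, a common covariance matrix and means $a_0,\dots,a_l$ is $m$-generic if the vectors $a_i-a_0$, $i\ge1$, are linearly independent over $\mathbb Q$ and no non-zero polynomial of degree at most $m$ vanishes at all the means.*

*(ii) Let $\rho$ be a smooth positive density. In the Fréchet space of bounded smooth functions $\psi$ with bounded derivatives of all orders, a dense $G_\delta$ set makes the density proportional to $e^\psi\rho$ generic of every order.*

For scalar variables, almost every five-component Gaussian location mixture thus satisfies Assumption 1(a). The means $0,1,\sqrt2,\sqrt3,\sqrt5$ are one example.

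## 3 Stability of LSNMs

We now quantify Theorem 1. Let $P$ be the law of $(X,Y)$, and let $B_R$ denote the centred ball of radius $R$ in the relevant space. Define the *margin* and the *strength* by
$$\Delta_R(P)=\inf_Q|P-Q|(B_R),\qquad s(\theta)=\iint_{B_1\times B_1}|\theta(x)-\theta(x')|\,dx\,dx'.$$
Here $|P-Q|$ is the total variation measure, and affine maps carry any fixed norm. In the *diagonal case*, $Q$ ranges over the laws of all diagonal backward models, and we set $\kappa=3$. In the *full case*, it ranges over the laws of all backward models, and we set $\kappa=4$.

**Definition 3 (Admissible Class).** Let $\mathcal C$ be a set of smooth models $(\log p_X,\nu,\theta)$ that is compact under locally uniform convergence of the functions and all their derivatives. Suppose that $p_X$ and $p_N$ vanish at infinity for every member.

- In the diagonal case, $\mathcal C$ is *admissible* if each member is diagonal and satisfies Assumption 1.
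- In the full case, $\mathcal C$ is *admissible* if each member satisfies Assumption 1(a), each $p_X$ has a unique global maximizer, and for every ball $W$ there is a constant $C_W$ with $\sup_W|D\theta|\le C_W\,s(\theta)$ throughout $\mathcal C$.

Admissible classes can be nonparametric. In the diagonal case, fix an $m_N$-generic mixture as the noise. Take all $\log p_X$, $f$ and $\log g$ that obey prescribed bounds on their derivatives of each order on each ball, with $g$ above a fixed positive constant and $p_X$ below a fixed integrable function that vanishes at infinity. This class is compact by the Arzelà–Ascoli theorem. In the full case, the bound on $D\theta$ holds whenever the entries of $\theta$ are linear combinations of finitely many fixed analytic features.

**Theorem 2.** *For every admissible class there are $R,C<\infty$ such that all its members satisfy*
$$\Delta_R(P)\ \ge\ s(\theta)^\kappa/C .$$

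The reason for the exponents is as follows. A weak mechanism perturbs $\log p(x\mid y)$ by the successive powers $a,a^2,a^3,\dots$ of a function $a(x)$, and genericity forces a backward model to reproduce each power separately. A shift can reproduce the first power and a rescaling the second. With a matrix scale, a rotation can also reproduce the third. The next power is always out of reach. All these cancellations do occur.

**Theorem 3.** *Let $d,d'$ be arbitrary in the diagonal case, and let $d\ge2$ in the full case. There are an admissible class $\{P_\varepsilon\}_{0\le\varepsilon\le1}$, with strength a positive multiple of $\varepsilon$, and a compact class $\{Q_\varepsilon\}_{0\le\varepsilon\le1}$ of smooth backward models, such that the Hellinger distance satisfies $H(P_\varepsilon,Q_\varepsilon)=O(\varepsilon^\kappa)$.*

Since $\int|p-q|\le2H$, the exponent in Theorem 2 cannot be lowered. In the diagonal case, the models $Q_\varepsilon$ have Gaussian noise, a generic cause and strength of order $\varepsilon$. Reading the example from $Y$ to $X$ shows that the exponent 3 is also optimal under Assumption 1(b).

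## 4 Cause-Effect Inference

### 4.1 Independence-Based Inference

Methods such as RESIT (Peters et al., 2014) and LOCI (Immer et al., 2023) look for dependence between a residual and the presumed cause. Theorem 2 bounds the dependence that remains in the wrong direction, whatever regression is used.

**Corollary 1.** *For every member of an admissible class and all Borel $h,k$ of the corresponding kind, the mutual information satisfies*
$$\mathrm I\big(Y;\,k(Y)^{-1}(X-h(Y))\big)\ \ge\ s(\theta)^{2\kappa}/(2C^2).$$

### 4.2 Sample Complexity

Let $\mathcal C$ be admissible, and let $\mathcal C'$ be a compact class of smooth backward models of the same kind. Let $T(\varepsilon)$ be the least number of i.i.d. observations with which some test separates the members of $\mathcal C$ of strength at least $\varepsilon$ from $\mathcal C'$, with both error probabilities at most $1/3$.

**Corollary 2.** *For every $\delta>0$, $T(\varepsilon)=O(\varepsilon^{-2\kappa-\delta})$ as $\varepsilon\to0$. For the classes of Theorem 3, $T(\varepsilon)=\Omega(\varepsilon^{-2\kappa})$.*

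## 5 Related Work

Densities with location-scale conditionals in both directions go back to Narumi (1923); see Arnold et al. (1999). In causal discovery, Khemakhem et al. (2021) treat the case in which both noises are Gaussian, and Sun & Schulte (2023) treat several other parametric noises. Xia et al. (2026) extend the PDE criterion to bounded variables and to graphs with scalar nodes. These results concern exact reversibility. Xi et al. (2025) describe mechanisms by velocity fields that satisfy a continuity equation. We use that viewpoint in Lemma 2 and in (3). For scalar variables, the $y$-derivative of (3) is the PDE of Immer et al.

Identifiability gaps have been studied for additive noise by Bühlmann et al. (2014) and by Jakobsen et al. (2022), who bound the gap of a tree by local quantities. Schultheiss & Bühlmann (2023) show that the gap of a misspecified Gaussian score can be negative, and that heteroscedastic fits aggravate this. The principle that the order of contact between two models governs the difficulty of choosing between them is developed by Evans (2020). We know of no earlier determination of this order for LSNMs.

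## 6 Conclusion

One generic density makes every non-constant smooth location-scale mechanism identifiable, in any dimension. The worst-case margin is cubic in the strength for diagonal scales and quartic for matrix scales.

The results have limits. We assume nothing about the backward model in Theorems 1 and 2, but we ask more smoothness of the forward model than Immer et al. do. Genericity is a sufficient condition and is not claimed to be necessary. The constants come from compactness and are not explicit. It remains open whether $\delta$ can be removed from Corollary 2, and whether the two extra conditions of the full case are needed.

## A Theoretical Results

For a smooth model we write
$$L(x,y)=\log p(x,y)=c(x)+\nu(r(x,y)),\qquad r(x,y)=\theta(x)y,$$
where $c=\log p_X-\log|\det g|$. An affine vector field is *diagonal* if its $i$-th component depends only on the $i$-th coordinate. A *diagonal map* is an affine map of this form with positive slopes. Convergence in $C^\infty$ is always local.

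### A.1 Proof of Proposition 1

(i) Let $\Sigma$ be the covariance and $b_i=\Sigma^{-1}a_i$. The log-density is a quadratic polynomial plus $\log\sum_i\alpha_ie^{b_i\cdot x}$ with $\alpha_i>0$. The derivatives of the second term are the cumulants of the law with masses $\omega_i(x)\propto\alpha_ie^{b_i\cdot x}$ at the points $b_i$.

Distinct exponentials are linearly independent over the polynomials on every ball. So the coordinates of $x$ and the ratios $\omega_i/\omega_0$, $i\ge1$, are algebraically independent, and hence so are $x,\omega_1,\dots,\omega_l$. The moments of orders $1\le|\gamma|\le m$ equal $b_0^\gamma+\sum_{i\ge1}\omega_i(b_i^\gamma-b_0^\gamma)$. Their linear parts are linearly independent, because a dependence would give a non-zero polynomial of degree at most $m$ vanishing at all $b_i$. Thus $x$ and these moments are algebraically independent. Passing to cumulants and adding the derivatives of the quadratic are invertible triangular polynomial substitutions.

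(ii) Fix a rational ball, an order and a degree bound, and let $K$ be the number of corresponding monomials. No relation holds on the ball exactly when the $K\times K$ matrix of these monomials, evaluated at some $K$ points of the ball, is invertible. This condition is open in $\psi$. It is dense because the determinant is a non-zero polynomial in the points and the derivatives there, and bump functions perturb the derivatives at distinct points independently. Baire's theorem completes the proof. $\square$

### A.2 Proof of Theorem 1

The first lemma is the classical convergence of types (Billingsley, 1966).

**Lemma 1.** *Let $S_n$ be affine maps. Suppose that $\rho_n\to\rho$ and $(S_n)_*\rho_n\to\rho'$ weakly, where $\rho,\rho'$ are probability laws with densities. Then $(S_n)$ is bounded, and every limit point $S$ is invertible with $S_*\rho=\rho'$. The only diagonal map that preserves $\rho$ is the identity.*

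*Proof.* If $|S_n|\to\infty$ along a subsequence, a limit point of $S_n/|S_n|$ is a non-zero affine map that vanishes $\rho$-almost everywhere, which is impossible. A limit point of $S_n$ carries $\rho$ to $\rho'$, and is invertible because $\rho'$ has a density. Finally, consider an increasing affine map of $\mathbb R$ other than the identity. Its iterates, or those of its inverse, send all points to a fixed point or to infinity. So it preserves no atomless law, and we apply this to each coordinate. $\square$

It follows that, for smooth $\mu$ with $e^\mu$ integrable,
$$\text{the functions }1,\ \partial_i\mu,\ x_i\partial_i\mu\text{ are linearly independent.}\tag{2}$$
Indeed, if $V$ is a diagonal field and $V\cdot\nabla\mu$ is constant, the flow of $V$ multiplies the finite measure $e^\mu dx$ by a constant. The flow therefore preserves this measure, and $V=0$. We denote the span of the functions in (2) by $\mathcal T(\mu)$.

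Call a smooth model *reversible* if, for almost all $y$, the laws $p(\cdot\mid y)$ are invertible affine images of one law. Call it *diagonally reversible* if the maps can be taken diagonal. A backward model implies the corresponding property, and the proof of Theorem 1 uses nothing else.

**Lemma 2.** *For a reversible model and each $j$, there are affine vector fields $V_y$, smooth in $y$, such that $ZL$ does not depend on $x$, where $Z=\partial_{y_j}+V_y\cdot\nabla_x$. The flow of $Z$ carries $p(\cdot\mid y)$ to $p(\cdot\mid y+te_j)$. For a diagonally reversible model, $V_y$ can be taken diagonal.*

*Proof.* We work in the group of invertible affine maps or in that of diagonal maps. By Scheffé's lemma, $y\mapsto p(\cdot\mid y)$ is continuous in $L^1$. By Lemma 1, all these laws lie in one orbit. The spaces $\mathfrak s_y=\{V:V\cdot\nabla_xL(\cdot,y)\text{ is constant}\}$ are therefore conjugate and have equal dimensions.

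Fix $y$ and let $S_n$ carry $p(\cdot\mid y)$ to $p(\cdot\mid y+e_j/n)$. Passing to a subsequence and composing with the inverse of its limit, we may assume $S_n\to\mathrm{id}$. By the inverse function theorem, $S_n=\exp(V_n)\exp(V_n')$ with $V'_n\in\mathfrak s_y$ and with $V_n\to0$ in a fixed complement of $\mathfrak s_y$. Then $L(\exp(V_n)x,y+e_j/n)-L(x,y)$ does not depend on $x$.

Divide by $1/n+|V_n|$ and take a subsequential limit. We obtain $(\lambda,V)\ne0$, with $V$ in the complement, such that $\lambda\partial_{y_j}L+V\cdot\nabla_xL$ does not depend on $x$. Necessarily $\lambda\neq0$. Thus the linear system
$$\nabla_x(\partial_{y_j}L+V\cdot\nabla_xL)=0\quad\text{for all }x$$
has a solution $V$ for every $y$.

At a given $y$, finitely many values of $x$ suffice to make the kernel of this system equal to $\mathfrak s_y$. At nearby $y'$, the kernel of the same finite subsystem contains $\mathfrak s_{y'}$ and has dimension at most $\dim\mathfrak s_y$. So the subsystem has locally constant rank and the same solutions as the whole system. The solution $V_y$ of least Euclidean norm is therefore smooth in $y$.

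Along the flow of $Z$, both the change of $L$ and the Jacobian in $x$ are independent of $x$. Since conditional densities integrate to one, the flow transports them as claimed. $\square$

**Lemma 3.** *If a reversible model has a non-constant mechanism and $p_N$ is $(2d+2)$-generic on $O$, then $f(X)+g(X)z$ has the law of $Y$ for every $z\in O$.*

*Proof.* Fix $j$ and take $Z$ from Lemma 2. We show that $Zr=0$ wherever $r\in O$.

First let $x_0,\xi$ satisfy $\partial_\xi\theta(x_0)\ne0$. For $\zeta=(\lambda,v_0,v_1)\in\mathbb R^{1+2d}$ consider
$$\tau\mapsto\big(\lambda\partial_{y_j}L+(v_0+\tau v_1)\cdot\nabla_xL\big)(x_0+\tau\xi,y).$$
Its $i$-th derivative at zero is a linear form $R_i\zeta$. The entries of $R_i$ are polynomials in $y$ and the quantities $w_\gamma=\partial^\gamma\nu(r(x_0,y))$ with $1\le|\gamma|\le i+1$. Those of order $i+1$ occur only in the term
$$D^{i+1}\nu\,[\lambda\partial_{y_j}r+\partial_{v_0}r,\ \partial_\xi r,\dots,\partial_\xi r].$$

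Let $\varrho_i$ be the maximal rank of $R_1,\dots,R_i$ when $y$ and $w$ are free variables, and let $\varrho_0=0$. By genericity, for $y$ in a dense open subset of $\theta(x_0)^{-1}O$, the actual ranks equal $\varrho_i$ for all $i\le2d+1$, and $\partial_\xi r\ne0$. Fix such a $y$.

Every $R_i$ annihilates $\zeta=(1,V_y(x_0),DV_y\,\xi)$. Hence $\varrho_{2d+1}\le2d$, and $\varrho_i=\varrho_{i-1}$ for some $1\le i\le2d+1$. Now change the $w_\gamma$ of order $i+1$ arbitrarily. The forms $R_1,\dots,R_{i-1}$ are unchanged and already have rank $\varrho_i$. So $R_i$ stays in their span and still annihilates $\zeta$. Thus every symmetric $(i+1)$-linear form vanishes at $(Zr,\partial_\xi r,\dots,\partial_\xi r)$. This forces $Zr=0$, since otherwise a tensor power of a linear form that is non-zero on both vectors would not vanish.

By continuity, $Zr=0$ whenever $D\theta(x)\ne0$ and $r\in O$. At a boundary point $x$ of the open set $\{D\theta\neq0\}$, choose $y$ with $r(x,y)\in O$. Continuity gives $Zr=0$, whereas $D\theta(x)=0$ gives $Zr=g(x)^{-1}e_j\ne0$. So this non-empty open set has no boundary and equals $\mathbb R^d$.

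For $\varphi\in C_c^\infty(O)$ we now have $Z(\varphi\circ r)=0$ everywhere, for each $j$. By Lemma 2, $\mathbb E[\varphi(N)\mid Y=y]$ is constant. For bounded continuous $\psi$, this gives
$$\int\varphi(z)\,p_N(z)\,\big[\mathbb E\psi(f(X)+g(X)z)-\mathbb E\psi(Y)\big]\,dz=0 .$$
The bracket is continuous in $z$, so it vanishes on $O$. $\square$

**Proof under Assumption 1(a).** Suppose that the model is reversible. By Lemma 3, $f(X)+g(X)z$ has the same law for all $z\in\mathbb R^{d'}$. But its norm tends to infinity almost surely as $|z|\to\infty$, a contradiction.

**Proof under Assumption 1(b).** Suppose that the model is diagonal and diagonally reversible. Composing the flows of Lemma 2 along the coordinate directions gives a smooth diagonal backward model,
$$L(x,y)=\tilde c(y)+\mu(\eta(y)x).$$
Its mechanism $\eta$ is not constant. Otherwise $X\perp\!\!\!\perp Y$, and Lemma 1 would make $\theta$ constant.

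The law of $h(Y)+k(Y)z$ changes when $z_1$ increases, because its first coordinate strictly increases. Lemma 3, applied to the backward model, therefore shows that $e^\mu$ is $(2d'+2)$-generic on no open set.

We next count derivatives, using the standard leader and separant argument of differential algebra (Kolchin, 1973). Put $m=m_X$ and let $K$ be the square bracket in (1). Given a ball, choose a non-zero polynomial relation $F=0$ for $\mu$, of order at most $2d'+2$, that has least degree among those valid on some sub-ball. Let $\partial^\gamma\mu$ be its highest derivative in the graded lexicographic order. By minimality, $\partial F/\partial w_\gamma$ has no zeros on some smaller ball.

Differentiating the relation there expresses each proper derivative of $\partial^\gamma\mu$ through lower derivatives. By induction, all derivatives of $\mu$ of orders $1,\dots,m$ are rational functions, with non-vanishing denominators, of $x$ and at most $K$ functions. These are $\partial^\gamma\mu$ and those $\partial^\beta\mu$, $1\le|\beta|\le m$, for which $\beta\ge\gamma$ fails componentwise.

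Now the forward model gives
$$\partial_{x_i}L+U\cdot\nabla_yL=\partial_ic(x)=\partial_i\log p_X(x)-\operatorname{div}_yU,\tag{3}$$
where $U=\partial_if+(\partial_ig)g^{-1}(y-f)$. The first equality is linear in $\partial_ic(x)$ and the $2d'$ coefficients of $U$. By (2), applied in $y$, its values at suitable points $y_1,\dots,y_{2d'+1}$ determine these unknowns for all $x$ in some ball. Each $\nabla L(x,y_l)$ is polynomial in $x$ and $\nabla\mu(\eta(y_l)x)$. By Cramer's rule, $\nabla\log p_X$ is rational in these quantities.

Shrink the ball until the count above applies on its image under every $\eta(y_l)$. Then the $\binom{m+d}{d}-1$ derivatives of $\log p_X$ of orders $1,\dots,m$ are rational in $x$ and at most $(2d'+1)K$ further functions. By (1) they are algebraically dependent over $\mathbb R(x)$, contrary to Assumption 1(b). $\square$

### A.3 Two Lemmas on Weak Mechanisms

The first lemma separates the terms of an expansion. Let $\nu_n\to\nu$ in $C^\infty$, where $e^\nu$ is proportional to a $\kappa$-generic density, and let $0<\varepsilon_n\to0$. Put
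$$\mathbf t_n(y)=\big(\varepsilon_n^{|\gamma|}\,y^\beta\,\partial^\gamma\nu_n(y)\big)_{1\le|\gamma|\le\kappa,\ |\beta|\le|\gamma|}.$$

**Lemma 4.** *Let $\Phi_n\to\Phi$ and $\Psi_n\to\Psi$ in $C^\infty$ near the origins of two Euclidean spaces, with values in a third. Assume that $\Phi(0)=\Psi(0)$ and that $D\Psi(0)$ is injective. Suppose that for each $y$ in a dense set there are $z_n\to0$ with*
$$\Phi_n(\mathbf t_n(y))=\Psi_n(z_n)+o(\varepsilon_n^\kappa).$$
*Then the range of $D\Phi(0)$ lies in the range of $D\Psi(0)$.*

*Proof.* Choose a linear map $\Pi$ with $\Pi D\Psi(0)=\mathrm{id}$. For large $n$, the maps $\Pi\Psi_n$ have local inverses on a fixed neighbourhood of $\Pi\Psi(0)$, and these inverses converge in $C^\infty$. The maps
$$F_n=\mathrm{id}-\Psi_n\circ(\Pi\Psi_n)^{-1}\circ\Pi$$
satisfy $F_n\circ\Psi_n=0$ on a fixed neighbourhood of zero. Hence $G_n=F_n\circ\Phi_n$ satisfies $G_n(\mathbf t_n(y))=o(\varepsilon_n^\kappa)$.

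In the Taylor polynomial of $G_n$ of degree $\kappa$ at zero, substitute $t_{\beta\gamma}=\varepsilon_n^{|\gamma|}y^\beta w_\gamma$. The result is a polynomial in $(y,w)$ of bounded degree. Its value at $w_\gamma=\partial^\gamma\nu_n(y)$ is $o(\varepsilon_n^\kappa)$ for each $y$ in the dense set.

By genericity, polynomials of this degree are determined by their values at finitely many points $(y,(\partial^\gamma\nu(y))_\gamma)$ with $y$ in that set. For large $n$, the evaluation map with $\nu_n$ in place of $\nu$ then has a uniformly bounded left inverse. So all coefficients are $o(\varepsilon_n^\kappa)$. The coefficient of $y^\beta w_\gamma$ is $\varepsilon_n^{|\gamma|}\partial_{t_{\beta\gamma}}G_n(0)$, and $|\gamma|\le\kappa$. Therefore
$$0=\lim DG_n(0)=(\mathrm{id}-D\Psi(0)\Pi)\,D\Phi(0).\qquad\square$$

The second lemma limits the number of powers that affine maps can reproduce.

**Lemma 5.** *Let $c$ be smooth and tend to $-\infty$ at infinity, with $e^c$ integrable. A continuous function $a$ is constant under either of the following conditions.*

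*(i) $a,a^2,a^3\in\mathcal T(c)$.*

*(ii) The function $c$ has a unique maximizer, and for $j=1,\dots,4$ there are constants $\alpha_j,\beta_j$ with*
$$\int a^j\varphi'(c)\,dx=\alpha_j\int\varphi'(c)\,dx+\beta_j\int\varphi(c)\,dx\quad\text{for all }\varphi\in C_c^\infty(\mathbb R).$$

*Proof.* Both conditions survive adding a constant to $a$. We may therefore assume that $a$ vanishes at all maximizers of $c$. In case (i), this is possible because an element of $\mathcal T(c)$ takes the same value at all critical points. By compactness, $\omega_t=\max_{\{c\ge t\}}|a|$ tends to zero as $t\uparrow\max c$.

(i) Evaluating at a maximizer shows that $a^2=V\cdot\nabla c$ and $a^3=V'\cdot\nabla c$ for diagonal fields $V,V'$, without constant terms. Fix $i$, and let $v,v'$ be the slopes of $V_i,V_i'$. Let $t<\max c$ be a regular value of $c$. Let $x^+$ maximize and $x^-$ minimize $x_i$ on $\{c\ge t\}$.

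Then $\nabla c(x^\pm)$ is a positive multiple of $\mp e_i$. Hence $V'_i=aV_i$ at both points, and $a^2\geq0$ gives $V_i(x^+)\le0\le V_i(x^-)$. Consequently,
$$|v'|(x_i^+-x_i^-)\le|V_i'(x^+)|+|V_i'(x^-)|\le\omega_t\,|v|\,(x_i^+-x_i^-),$$
where $x_i^+>x_i^-$. By Sard's theorem we can let $t\uparrow\max c$ through regular values. This gives first $v'=0$ and then $V_i'=0$. Since $i$ was arbitrary, $a^3=0$.

(ii) Approximating $(\,\cdot-t)_+$ on the range of $c$ by functions $\varphi$ gives
$$\int_{\{c>t\}}a^j=\alpha_j\operatorname{vol}\{c>t\}+\beta_j\int(c-t)_+ .$$
Divide by the volume and let $t\uparrow\max c$ to get $\alpha_j=0$. Since $0\le a^4\le\omega_t^2a^2$ on $\{c>t\}$, we obtain $0\le\beta_4\le\omega_t^2\beta_2$. So $\beta_4=0$, and $a$ vanishes on $\{c>t\}$ for every $t$. $\square$

The same limit shows that $\varphi\mapsto\int\varphi'(c)$ and $\varphi\mapsto\int\varphi(c)$ are linearly independent functionals.

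### A.4 Proof of Theorem 2

Suppose that the theorem fails. Then there are models in $\mathcal C$ with laws $P_n$ and strengths $s_n>0$, and backward laws $Q_n$, such that
$$|P_n-Q_n|(B_n)<s_n^\kappa/n .$$
We pass to subsequences without changing notation.

**Step 1: The limit has a constant mechanism.** By compactness, the models converge to a member of $\mathcal C$ with joint density $p$, and $s_n$ is bounded. Scheffé's lemma gives $p_n\to p$ in $L^1$. Thus $P_n(B_n)\to1$, so $Q_n(B_n)\to1$ as well, and the total variation of $P_n-Q_n$ on the whole space tends to zero.

Let $K_n(y,dx)$ be the conditional law specified by the $n$-th backward model. Let $\lambda_n$ be the density of the absolutely continuous part of its $Y$-marginal, and put
$$D_{n,y}(dx)=p_n(x,y)\,dx-\lambda_n(y)K_n(y,dx).$$
For Borel sets $W,W'$ we have $\int_{W'}|D_{n,y}|(W)\,dy\le|P_n-Q_n|(W\times W')$. Along a subsequence, almost every $y$ is therefore *good* in the following sense:

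- $p_n(\cdot,y)\to p(\cdot,y)$ in $L^1$;
- $|D_{n,y}|(\mathbb R^d)\to0$;
- $|D_{n,y}|(W)=o(s_n^\kappa)$ for every ball $W$.

At a good point, $\lambda_n(y)\to p_Y(y)>0$ and $K_n(y,\cdot)\to p(\cdot\mid y)$.

Fix a good $y_0$. The backward model supplies affine maps $S_{n,y}$ that carry $K_n(y,\cdot)$ to $K_n(y_0,\cdot)$, with $S_{n,y_0}=\mathrm{id}$. By Lemma 1, for good $y$ they are bounded, and their limit points are invertible and carry $p(\cdot\mid y)$ to $p(\cdot\mid y_0)$. So the limit model is reversible, and diagonally so in the diagonal case. By A.2 its mechanism is constant.

Hence $s_n\to0$, the limit variables are independent, and every limit point $S$ of $S_{n,y}$ satisfies $p_X(Sx)|\det S|=p_X(x)$. Comparing maxima gives $|\det S|=1$.

**Step 2: An approximate functional equation.** For good $y$, set $\mu_n=L_n(\cdot,y_0)$ and
$$\tilde c_n(y)=\log\frac{\lambda_n(y)|\det S_{n,y}|}{\lambda_n(y_0)},\qquad E_n(x,y)=L_n(x,y)-\tilde c_n(y)-\mu_n(S_{n,y}x).$$
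Eliminate $K_n$ between $D_{n,y}$ and $D_{n,y_0}$. This shows that $e^{L_n(\cdot,y)}$ and $e^{\tilde c_n(y)+\mu_n\circ S_{n,y}}$ differ by $o(s_n^\kappa)$ in $L^1(W)$ for every ball $W$. Both are bounded away from zero on $W$, uniformly for large $n$, so
$$\int_W|E_n(x,y)|\,dx=o(s_n^\kappa).\tag{4}$$

Choose a countable dense set $\mathcal Y$ of good points that contains $y_0$. Along a further subsequence, there is a countable dense set $\mathcal X$ such that $E_n=o(s_n^\kappa)$ at each point of $\mathcal X\times\mathcal Y$. Fix $x_0\in\mathcal X$.

Write $\theta_n(x_0)^{-1}\theta_n(x)=\mathrm{id}+u_n(x)$. Replace $\nu_n$ by $\nu_n\circ\theta_n(x_0)$, and move a constant into $c_n$ so that $\nu_n(y_0)=0$. Genericity is unaffected, and the strength of $\mathrm{id}+u_n$ is comparable to $s_n$. We obtain
$$c_n(x)+\nu_n\big(y+u_n(x)y\big)=\tilde c_n(y)+\mu_n(S_{n,y}x)+E_n(x,y).\tag{5}$$
Here $u_n(x_0)=0$. In $C^\infty$ we have $u_n\to0$, $\nu_n\to\nu$, and $c_n,\mu_n\to c=\log p_X+\text{const}$. Also $\tilde c_n(y)\to\log(p_Y(y)/p_Y(y_0))=\nu(y)$ on $\mathcal Y$.

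In each of the two cases we will find $0<\varepsilon_n\to0$, with $s_n=O(\varepsilon_n)$, such that $u_n/\varepsilon_n$ has a non-constant limit $u$. Define $b_n=(b_{n,\beta\gamma})$ by
$$\big(u_n(x)y/\varepsilon_n\big)^\gamma/\gamma!=\sum_\beta b_{n,\beta\gamma}(x)\,y^\beta .$$
Wherever $u_n/\varepsilon_n$ is bounded, Taylor's formula gives, for fixed $y$,
$$c_n(x)+\nu_n(y+u_n(x)y)-\nu_n(y)=c_n(x)+\langle b_n(x),\mathbf t_n(y)\rangle+O(\varepsilon_n^{\kappa+1}).\tag{6}$$
Choose $y_*$ and $i$ such that $a(x)=(u(x)y_*)_i$ is not constant. Taking $\gamma=je_i$ shows that
$$a,a^2,\dots,a^\kappa\text{ lie in the span of the components of }b=\lim b_n.\tag{7}$$

**Step 3: The diagonal case.** By Lemma 1, $S_{n,y}=\mathrm{id}+v_n(y)$ with $v_n(y)\to0$. Subtracting (5) at $x_0$ from (5) at $x$ gives
$$\begin{aligned}\nu_n(y+u_n(x)y)-\nu_n(y)+\sigma_n(x)={}&\mu_n(x+v_n(y)x)-\mu_n(x)+\tau_n(y)\\&+E_n(x,y)-E_n(x_0,y),\end{aligned}\tag{8}$$
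where $\sigma_n(x)=(c_n-\mu_n)(x)-(c_n-\mu_n)(x_0)$ and $\tau_n(y)=\mu_n(x_0)-\mu_n(x_0+v_n(y)x_0)$.

Choose finite sets $I\subset\mathcal X$ and $J\subset\mathcal Y$ on which the functions in (2), for $c$ and $\nu$ respectively, remain independent. For large $n$, all small diagonal fields $z$ and all real $\sigma$,
$$|z|+|\sigma|\le C\max_{y\in J}|\nu_n(y+zy)-\nu_n(y)+\sigma|.\tag{9}$$
The analogous bound holds for $\mu_n$ and $I$.

Put $\varepsilon_n=\max_J|v_n|$. By (8) and (9), uniformly for $x$ in any fixed ball,
$$|u_n(x)|+|\sigma_n(x)|\le C\varepsilon_n+C\sum_{y\in J}|E_n(x,y)-E_n(x_0,y)|.$$
Integrating over $B_1$ and using (4) gives $s_n\le C\varepsilon_n+o(s_n)$. So $s_n=O(\varepsilon_n)$, and $E_n=o(\varepsilon_n^3)$ on $\mathcal X\times\mathcal Y$. The last display now gives $u_n,\sigma_n=O(\varepsilon_n)$ at each point of $\mathcal X$. Then (8) and the analogue of (9) give $v_n,\tau_n=O(\varepsilon_n)$ at each point of $\mathcal Y$.

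Along a diagonal subsequence, these four quantities divided by $\varepsilon_n$ have pointwise limits $u,\sigma,v,\tau$. By (8),
$$\nabla\nu(y)\cdot u(x)y+\sigma(x)=\nabla c(x)\cdot v(y)x+\tau(y).$$
We have $v(y_0)=0$, $\tau(y_0)=0$ and $\max_J|v|=1$, so $v$ is not constant. If $u$ were constant, it would equal $u(x_0)=0$. Setting $y=y_0$ would then give $\sigma=0$, and (2) would give $v=0$. So $u$ is not constant either.

Suppose that the limit model satisfies Assumption 1(a). For a finite set $I'$ with $I\subset I'\subset\mathcal X$, define
$$\Phi_n(\mathbf t)=\big(c_n(x)+\langle b_n(x),\mathbf t\rangle\big)_{x\in I'},\qquad\Psi_n(z,\sigma)=\big(\mu_n(x+zx)+\sigma\big)_{x\in I'},$$
where $z$ is a diagonal field. By (5) and (6), Lemma 4 applies with the arguments $(v_n(y),\tilde c_n(y)-\nu_n(y))\to0$. Each component of $b$ therefore agrees on $I'$ with an element of $\mathcal T(c)$. That element is determined by its values on $I$, so the agreement holds on all of $\mathcal X$. By (7) and density, $a$ extends to a continuous non-constant function with $a,a^2,a^3\in\mathcal T(c)$. This contradicts Lemma 5(i).

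Suppose instead that the limit model satisfies Assumption 1(b). On $\mathcal X\times\mathcal Y$, equation (5) and the convergence properties just used are symmetric under
$$(x,c_n,\mu_n,u_n)\longleftrightarrow(y,\tilde c_n,\nu_n,v_n).$$
We expand $\mu_n(x+v_n(y)x)$ as in (6), and apply Lemma 4 with the generic limit $c$ of $\mu_n$. Since $v$ is not constant, we get a non-constant continuous function of $y$ whose first three powers lie in $\mathcal T(\nu)$. This again contradicts Lemma 5(i).

**Step 4: The full case.** Here $S_{n,y}$ need not tend to the identity, because $p_X$ may have symmetries. We use integrals that depend on $S_{n,y}$ only through its determinant.

Put $\varepsilon_n=s_n$. By admissibility, the functions $u_n/\varepsilon_n$ are uniformly Lipschitz on each ball, and they vanish at $x_0$. Along a subsequence they converge locally uniformly to a continuous $u$ of positive strength. Thus (6) holds locally uniformly in $x$, and (7) holds with a continuous non-constant $a$.

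Fix $\varphi_1,\varphi_2\in C_c^\infty(\mathbb R)$ on which the functionals $\int\varphi(c)$ and $\int\varphi'(c)$ are independent, and let $\varphi_3\in C_c^\infty(\mathbb R)$ be arbitrary. Choose $t_0$ such that all three are supported in $(t_0+1,\infty)$. Choose an open ball $W$ containing the compact set $\Omega=\{c\ge t_0\}$. Define
$$\Phi_n(\mathbf t)=\Big(\int_W\varphi_i(c_n+\langle b_n,\mathbf t\rangle)\Big)_{i\le3},\qquad\Psi_n(\delta,\sigma)=\Big(e^\delta\int_W\varphi_i(\mu_n+\sigma)\Big)_{i\le3}.$$

Fix $y\in\mathcal Y$ and put $\sigma_n=\tilde c_n(y)-\nu_n(y)$ and $\delta_n=-\log|\det S_{n,y}|$. Both tend to zero. Since the $\varphi_i$ are Lipschitz, (4)–(6) and a change of variables give
$$\Phi_n(\mathbf t_n(y))=\Big(e^{\delta_n}\int_{S_{n,y}W}\varphi_i(\mu_n+\sigma_n)\Big)_{i\le3}+o(\varepsilon_n^4).$$
All limit points of $S_{n,y}$ preserve $c$, so $\Omega\subset S_{n,y}W$ for large $n$. On any fixed bounded set outside $\Omega$, the integrands vanish for large $n$. We may therefore replace $S_{n,y}W$ by $W$, and the main term becomes $\Psi_n(\delta_n,\sigma_n)$.

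Lemma 4 applies because $m_N\ge4$. Together with (7), it gives the identities of Lemma 5(ii) for $\varphi_1,\varphi_2,\varphi_3$. The constants are determined by $\varphi_1,\varphi_2$, so they do not depend on $\varphi_3$. By Lemma 5(ii), $a$ is constant, a contradiction. $\square$

### A.5 Proof of Theorem 3

Let $N$ be a mixture as in Proposition 1(i), with identity covariance. Choose the order $m$ at least as large as $m_N$ and as the value of $m_X$ with $d,d'$ exchanged. Let $P_\varepsilon$ be the model
$$Y=\varepsilon X_1e_1+N,\qquad p_X\propto e^{\mu_\varepsilon},$$
with $\mu_\varepsilon$ specified below. Its strength is a positive multiple of $\varepsilon$.

Write $\ell_j=\partial_1^j\nu(y)$. By A.1, $\ell_1$ grows at most linearly, and $\ell_j$ is bounded for $j\ge2$. Below, $O(\varepsilon^j)$ denotes a function bounded by $\varepsilon^j$ times a fixed polynomial in $|x|$ and $|y|$. The symbol $\equiv$ denotes equality up to a function of $y$ and $\varepsilon$. Taylor's formula gives
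$$L\equiv\mu_\varepsilon(x)-\varepsilon\ell_1x_1+\tfrac12\varepsilon^2\ell_2x_1^2-\tfrac16\varepsilon^3\ell_3x_1^3+O(\varepsilon^4).\tag{10}$$
Put $u=x+\varepsilon\ell_1e_1$. We construct invertible affine maps $\eta_\varepsilon(y)$ with
$$L\equiv\mu_\varepsilon(\eta_\varepsilon(y)x)+O(\varepsilon^\kappa).\tag{11}$$

*Diagonal case.* Take $\mu_\varepsilon(x)=-|x|^2/2$ and $\eta_\varepsilon(y)x=(e^{-\varepsilon^2\ell_2/2}u_1,u_2,\dots,u_d)$. Then (11) follows from (10).

*Full case.* Let $\chi(x)=x_1^2x_2+\frac23x_2^3$, so that $(x_1\partial_2-x_2\partial_1)\chi=x_1^3$. Take
$$\mu_\varepsilon(x)=-\tfrac12|x|^2+\varepsilon^2\chi(x)-\varepsilon^4|x|^4 .$$
Since $\varepsilon^2|\chi|\le\varepsilon^2|x|^3\le|x|^2/4+\varepsilon^4|x|^4$, we have $\mu_\varepsilon\le-|x|^2/4$. In particular, zero is the unique maximizer. In terms of $u$, (10) reads
$$L\equiv-\tfrac12|u|^2+\varepsilon^2\chi(u)+\tfrac12\varepsilon^2\ell_2u_1^2-\varepsilon^3\big(\ell_1\ell_2u_1+2\ell_1u_1u_2+\tfrac16\ell_3u_1^3\big)+O(\varepsilon^4).$$
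Set
$$v_1=e^{-\varepsilon^2\ell_2/2}u_1+\varepsilon^3\ell_1\ell_2,\qquad v_2=u_2+2\varepsilon^3\ell_1u_1,\qquad v_i=u_i\quad(i>2).$$
Then
$$L\equiv-\tfrac12|v|^2+\varepsilon^2\big(\chi(v)-\tfrac16\varepsilon\ell_3v_1^3\big)+O(\varepsilon^4).$$
Let $\eta_\varepsilon(y)x$ be the rotation of $v$ by the angle $-\varepsilon\ell_3/6$ in the first two coordinates. This preserves $|v|$ and turns $\chi(v)$ into $\chi(v)-\frac16\varepsilon\ell_3v_1^3+O(\varepsilon^2)$. Thus (11) holds.

In both cases, let $Q_\varepsilon$ be the backward model with the same $Y$-marginal as $P_\varepsilon$, mechanism $\eta_\varepsilon$, and noise density proportional to $e^{\mu_\varepsilon}$. Under both laws, each moment of $(X,Y)$ is bounded uniformly in $\varepsilon$. By (11), their densities satisfy $\log(p/q)\equiv E$ with $E=O(\varepsilon^\kappa)$. Functions of $y$ integrate to zero in $x$ against $p-q$, so the Cauchy–Schwarz inequality gives
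$$H^2=\int(\sqrt p-\sqrt q)^2\le\int(p-q)\log\frac pq=\int(p-q)E\le H\Big(2\int E^2(p+q)\Big)^{1/2}.$$
Hence $H\le C\varepsilon^\kappa$.

Both families depend continuously on $\varepsilon\in[0,1]$ in $C^\infty$, so they are compact. Since $|D\theta|$ is a constant multiple of $\varepsilon$, the class $\{P_\varepsilon\}$ is admissible.

In the diagonal case, $p_Y$ is a mixture with the means of $N$ and covariance $\mathrm{id}+\varepsilon^2e_1e_1^\top$, so it is $m$-generic. Moreover, $\eta_\varepsilon$ has strength of order $\varepsilon$ as $\varepsilon\to0$, because $\ell_1$ is not constant on $B_1$. This justifies the remark after Theorem 3. $\square$

### A.6 Proofs of the Corollaries

*Corollary 1.* Let $Q$ be the backward model built from $h$, $k$ and the product of the laws of $Y$ and the residual. The mutual information equals $\mathrm{KL}(P\,\|\,Q)$. By Pinsker's inequality it is at least $\Delta_R(P)^2/2$, and Theorem 2 applies. $\square$

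*Corollary 2.* We use kernel estimation and Le Cam's two-point method (see Tsybakov, 2009). By compactness, the densities in $\mathcal C\cup\mathcal C'$ have uniformly bounded derivatives of each order on $B_{R+1}$. Fix $j$, and take a bounded, compactly supported kernel of integral one whose moments of orders $1,\dots,j-1$ vanish. With $T$ observations and bandwidth $b$, the kernel estimator has bias $O(b^j)$ and variance $O(T^{-1}b^{-d-d'})$ uniformly on $B_R$. Balancing the two gives an expected $L^1(B_R)$ error of $O(T^{-j/(2j+d+d')})$.

Decide for the hypothesis nearer to the estimate in $L^1(B_R)$. By Theorem 2, this is correct whenever the error is below $\varepsilon^\kappa/(2C)$. By Markov's inequality, $T=O(\varepsilon^{-2\kappa-\kappa(d+d')/j})$ observations suffice, and $j$ is arbitrary.

Conversely, a test between $P_\varepsilon$ and $Q_\varepsilon$ with both error probabilities at most $1/3$ requires
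$$\tfrac13\le H(P_\varepsilon^{\otimes T},Q_\varepsilon^{\otimes T})\le\sqrt T\,H(P_\varepsilon,Q_\varepsilon).$$
Theorem 3 gives $T=\Omega(\varepsilon^{-2\kappa})$, and the strength of $P_\varepsilon$ is a fixed multiple of $\varepsilon$. $\square$
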